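# Nearly Lossless Online LLM Watermark Detection via Logarithmically Many Running Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online detectors for large language model (LLM) watermarks often compress the token stream into one running sum. For the Gumbel-max watermark, this sum is sufficient in a surrogate family but not for actual watermarked text. We determine how many sums are needed to retain a given fraction of the optimal log-growth for every next-token distribution on $N$ tokens, however low its entropy. One sum retains no positive fraction, whatever its score, but two explicit sums do. For any fixed fraction in $(0,1)$, the necessary and sufficient number is $\Theta(\log N)$. For the fraction $1-\varepsilon$, it is $(1+o(1))\log N\,\log^2(1/\varepsilon)/(4\pi^2)$ as $N\to\infty$ and then $\varepsilon\to0$. The detectors are anytime-valid and need no knowledge of the entropy or the horizon.

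*Keywords: Large Language Models; E-processes; Watermark Detection; Approximate Sufficiency; Rao–Blackwellization*

## 1 Introduction

A watermark lets the holder of a secret key test whether a text came from an LLM. In the Gumbel-max scheme (Aaronson, 2023), each token yields a pivot with a known null distribution, and the usual detector adds up a score of these pivots. Sums are attractive because they can be updated in one pass and merged across documents.

Luo et al. (2026) gave this practice an anytime-valid form. They embedded the null in a surrogate exponential family for which the sum of Aaronson's scores is sufficient, and interpreted their detector as a Rao–Blackwellized e-process. Actual watermarked pivots do not follow that family, so the reduction discards evidence.

Earlier work limits this loss by tuning the score or by keeping more data. Li et al. (2025) optimized one score for a known bound on the top token probability. Li et al. (2026) showed that standard fixed scores miss the detection boundary at low entropy, and reached it using the empirical distribution of the pivots. Lattimore (2026) obtained optimality up to logarithmic factors with a power-law score truncated according to the horizon. Su et al. (2026) learn the score from the stored history, and Ma (2026) averages likelihood ratios over a prior. Bhattacharyya and Bonnerjee (2026) study the optimality of sum tests for a different watermark. To our knowledge, the following question has not been posed:

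> How many running sums, chosen in advance, make the reduction nearly lossless for every next-token distribution?

One might expect that no finite number does. As the entropy falls, the signal moves through infinitely many scales, and scores suited to distant scales are almost orthogonal. This expectation is false. Our contributions are as follows.

- **A separation between one and two sums.** When the top token has probability $1-\delta$, the optimal growth can be of order $\delta$ while every fixed single sum gives $O(\delta^2\log^2(1/\delta))$. Two fixed power sums recover the order $\delta$.
- **A construction that covers every entropy.** We reuse the same scores periodically across scales and suppress the unwanted copies with one additional score. This retains any prescribed fraction of the optimal growth with $O(\log N)$ sums.
- **Matching lower bounds.** With $k$ sums, the worst-case fraction is at most $2N^{-c/k}$. Near full efficiency, our upper and lower bounds agree in the leading constant.

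Two classical ideas enter the proofs: approximation of log-densities by exponential families (Barron and Sheu, 1991), and the averaging bound for Kolmogorov widths (Ismagilov, 1968).

## 2 Preliminaries

### 2.1 E-values and e-processes

An e-process is a nonnegative adapted process $(M_t)$ whose null expectation is at most one at every stopping time. Rejecting at $\tau_\alpha=\inf\{t:M_t\ge1/\alpha\}$ has Type I error at most $\alpha$ (Ramdas and Wang, 2025). If $M_t$ is finite and $t^{-1}\log M_t\to G>0$, then $\tau_\alpha\sim\log(1/\alpha)/G$ as $\alpha\to0$. Comparing growth rates therefore compares detection delays.

### 2.2 Problem formulation

At step $t$, the model has a next-token prediction (NTP) distribution $P_t$ on $N\ge2$ tokens, and the key supplies independent uniforms $U_{t,w}$. The watermark emits $W_t=\arg\max_w\log U_{t,w}/P_t(w)$. We use the pivot $X_t=-\log U_{t,W_t}$.

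Under $H_0$, the pivots are i.i.d. $\mathrm{Exp}(1)$, with expectation denoted by $\mathbb E_0$. Under $H_1$, given $P_t=P$, the pivot has density $\sum_w e^{-x/P_w}$ (Li et al., 2025). We take the $P_t$ to be i.i.d. from an unknown law $\Pi$, independently of the key. The likelihood ratio of one pivot is then

$$
f(x)=\mathbb E_\Pi\sum_{w:P_w>0}e^{-(1/P_w-1)x}=\int e^{-\tau x}\,\nu(d\tau),\tag{1}
$$

where $\nu$ is a measure on $[0,\infty)$ of mass at most $N$. We write $\mathbb E_f$ for expectation under this alternative, and $f_P$ when $\Pi$ is a point mass at $P$. The largest growth rate of any pivot-based e-process is $D(f)=\mathbb E_0[f\log f]$.

Put

$$
\Delta_P=1-\max_wP_w,\qquad \Delta=\mathbb E_\Pi\Delta_P,\qquad K=\mathbb E_\Pi[\Delta_P^2]/\Delta^2 .
$$

We assume only that $\Delta>0$. Point masses have $K=1$, and the spike models simulated by Luo et al. have $K\le2$.

## 3 Online Watermark Detection with Running Sums

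### 3.1 The $k$-sum framework

Choose scores $\phi:(0,\infty)\to\mathbb R^k$ with $\mathbb E_0|\phi|<\infty$. Define

$$
S_t=\sum_{s\le t}\phi(X_s),\qquad \Lambda(\lambda)=\log\mathbb E_0e^{\lambda\cdot\phi},\qquad G_\phi(f)=\sup_\lambda\{\lambda\cdot\mathbb E_f\phi-\Lambda(\lambda)\}.
$$

Let the points $(\lambda_i,\Lambda(\lambda_i))$, $i\ge1$, be dense in the graph of $\Lambda$ over $\{\Lambda<\infty\}$. The detector stores only $(t,S_t)$ and monitors

$$
M_t=\sum_{i\ge1}2^{-i}\exp\{\lambda_i\cdot S_t-t\Lambda(\lambda_i)\}.\tag{2}
$$

**Proposition 3.1.** *The process (2) is an e-process, and $t^{-1}\log M_t\to G_\phi(f)$ almost surely under $H_1$. If $F_t(S_t)$ is an e-process and each $F_t$ has convex sublevel sets, then $\limsup t^{-1}\log F_t(S_t)\le G_\phi(f)$ almost surely.*

Thus $G_\phi$ measures the evidence retained by the sums. Some regularity is needed for such a converse, since the digits of one real sum can encode a histogram. Convexity covers all mixtures, and a predictable plug-in choice of $\lambda$ also has expected log-increments at most $G_\phi(f)$. The detector of Luo et al. uses the single score $Z=-\log(1-e^{-X})$, for which $G_\phi=\mu-1-\log\mu$ with $\mu=\mathbb E_fZ$.

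Let $V=\mathrm{span}(1,\phi_1,\dots,\phi_k)$, and call its elements *bets*. Write $\Upsilon(r)=e^r-1-r$ and $\Phi(u)=u\log u-u+1$. Pointwise,

$$
(f-1)\psi-\Upsilon(\psi)=\Phi(f)-f\,\Upsilon(\psi-\log f).\tag{3}
$$

Optimizing the constant term of $\psi$ gives

$$
G_\phi(f)=\sup_{\psi\in V}\mathbb E_0[(f-1)\psi-\Upsilon(\psi)]
=D(f)-\inf_{\psi\in V}\mathbb E_f\Upsilon(\psi-\log f).\tag{4}
$$

### 3.2 A two-sum example

Take $\phi(x)=(x^{-2/3},x^{-3/4})$. Then $V$ contains every dilation $\chi(x/x_1)$ of

$$
\chi(v)=v^{-2/3}-v^{-3/4}.
$$

This function has a positive bump, a square-integrable tail, and a negative singularity at zero. The singularity has infinite variance, but $\Upsilon$ charges large negative values only linearly. The bump can therefore be moved to any scale $x_1$ at a cost of order $x_1$.

### 3.3 Score construction

To approach full efficiency, we work in the coordinate $z=-\log x$. Fix $\eta\in(0,1/4)$ and a large number $\ell$, and set

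$$
\rho=\Big\lceil\frac{(1+\eta)(1+2\eta)^2}{1-\eta}\cdot\frac{\ell^2}{8\pi^2}\Big\rceil,\qquad
q=\lceil\ell^{3/2}\rceil,\qquad
p=\Big\lceil\frac{(1+\eta)\log N}{1/2-2\eta}\Big\rceil .
$$

For a function $h(z)$, define $Ih$ on each cell $[j/\rho,(j+1)/\rho)$ as the polynomial interpolating $h$ at the $2q$ points $(j-q+1)/\rho,\dots,(j+q)/\rho$. On every interval $[m,m+1)$ with $m\in\mathbb Z$, the function $Ih$ is a translate of a member of one fixed space $\mathcal U$, of dimension at most $\rho+2q$.

Let $V_0$ consist of the functions $v$ that are translates of members of $\mathcal U$ on all these intervals and satisfy

$$
v(z+p)=e^{(1/2+\eta)p}\,v(z).
$$

Our scores are a basis of $V_0$ together with $x^{-(1-\eta)}$. They are integrable, and their number is

$$
k\le p(\rho+2q)+1.\tag{5}
$$

One period of $v$ fits $\log f$ on the scales that carry the signal. The last score pushes all copies at smaller $x$ below zero.

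## 4 Theoretical Guarantees

Define

$$
\mathrm{Eff}_k(N)=\sup_\phi\ \inf_{P:\Delta_P>0}\frac{G_\phi(f_P)}{D(f_P)},
$$

where the supremum is over $k$ integrable scores. Let $k^\star(N,\varepsilon)$ be the least $k$ for which some $\phi$ satisfies $G_\phi(f_P)\ge(1-\varepsilon)D(f_P)$ for all $P$ on $N$ tokens. All proofs are in the Appendix.

**Theorem 4.1.**

*(i) For every integrable real score $\phi$ and $P=(1-\delta,\delta)$, we have $G_\phi(f_P)=O(\delta^2\log^2(1/\delta))$ as $\delta\to0$. Hence $\mathrm{Eff}_1(N)=0$.*

*(ii) The two scores of Section 3.2 satisfy $G_\phi(f_P)\ge c\Delta_P/N^2$ for all $P$. Hence $\mathrm{Eff}_2(N)\ge c'/(N^2\log N)$. The constants $c,c'>0$ are absolute.*

Part (i) is a growth-rate counterpart of the suboptimality found by Li et al. (2026). Aaronson's score has $\mu-1\sim\delta\log(1/\delta)$, so it attains this order. Changing the score cannot improve the order, whereas using two sums does. The next result shows that polynomial deterioration in $N$ is unavoidable for any fixed number of sums.

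**Theorem 4.2.** *There is an absolute $c>0$ such that $\mathrm{Eff}_k(N)\le2N^{-c/k}$ for all $k\ge1$ and $N\ge2$.*

**Theorem 4.3.** *The number $k^\star(N,\varepsilon)$ is finite for all $N$ and $\varepsilon>0$, and*

$$
\lim_{\varepsilon\to0}\liminf_{N\to\infty}\frac{k^\star(N,\varepsilon)}{\log N\,\log^2(1/\varepsilon)}
=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{k^\star(N,\varepsilon)}{\log N\,\log^2(1/\varepsilon)}
=\frac1{4\pi^2}.
$$

*The scores giving the upper bound also satisfy $G_\phi(f)\ge(1-K\varepsilon)D(f)$ for every law $\Pi$.*

Together, these theorems give $k^\star(N,\varepsilon)=\Theta(\log N)$ for each $\varepsilon\in(0,1)$. The constant is a product of two factors. Scores can be reused after $2\log N$ units of $z$, and power-law NTP tails prevent earlier reuse. Each unit needs $\log^2(1/\varepsilon)/(8\pi^2)$ scores, a number set by the complex zeros of $f$.

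The guarantee for random NTP distributions must depend on $\Pi$ through some quantity such as $K$.

**Proposition 4.4.** *For every finite collection of integrable scores and every $N\ge2$, the infimum of $G_\phi(f)/D(f)$ over all laws $\Pi$ is zero.*

## 5 A Numerical Illustration

Let $P=(1-\delta,\delta)$ with $\delta\to0$. Then $D(f_P)/\delta\to\pi^2/12+2\log2-2<0.209$.

For the bet $\psi(x)=20\chi(1000x/\delta)$, formula (7) below gives $\lim\mathbb E_0[(f_P-1)\psi]/\delta>0.128$. We also have $\int_0^1|\chi|=1$, $\int_1^\infty\chi^2=1/5$ and $20\chi<0.87$. Since $\Upsilon(r)\le0.69r^2$ on $[0,0.87]$, these give $\mathbb E_0\Upsilon(\psi)\le0.0752\,\delta$. In this limit, two sums retain more than a quarter of the optimal growth, while any single sum retains none.

Our results assume independent pivots and exact arithmetic, and we report no experiments on LLM text. The lower bounds concern the detectors of Section 3.1, not arbitrary streaming algorithms.

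## Appendix

### A. Elementary estimates

We use $\Phi(u)\le(u-1)^2$, $\Upsilon(r)\le r^2$ for $r\le1$, $\Upsilon(r)\le|r|$ for $r\le0$, and

$$
\Upsilon(r)\ge\Upsilon(-|r|)\ge\tfrac13\min(r^2,|r|).\tag{6}
$$

With $\nu$ as in (1), put $d(x)=\int\min\{\tau x,(\tau x)^{-2}\}\,\nu(d\tau)$.

**Lemma A.1.** *With absolute constants $C$:*

*(a) $e^{-Nx}\le f(x)\le N$ and $-2\Delta(1+x)\le f(x)-1\le\Delta/x$.*

*(b) $\mathbb E_0[(1+X)|f-1|]\le C\Delta$ and $\mathbb E_0[(f-1)^2;X>x_0]\le C\Delta^2/x_0$.*

*(c) $\Delta/(800K)\le D(f)\le C\Delta\log N$.*

*(d) $\mathbb E_0d\le6\Delta$.*

*Proof.* (a) Fix $P$ and one top token. Its rate $\tau=1/P_w-1$ is at most $N-1$, and at most $2\Delta_P$ if $\Delta_P\le1/2$. Its term in (1) therefore lies between $1-2\Delta_P(1+x)$ and $1$. Every other token has $1/\tau\le2P_w$, so its term is at most $P_w/x$. Sum and average over $P$.

(b) Use (a), $\mathbb E_0(f-1)_+=\mathbb E_0(f-1)_-$, and $(1+x)^2e^{-x}\le Cx^{-2}$.

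(c) The upper bound follows from $\Phi(f)\le(1+\log N)|f-1|$. For the lower bound, let $x_1=\min(2K\Delta,1/2)$. Then

$$
\mathbb E_0[f-1;X\le x_1]=\mathbb E_\Pi\sum_wP_w\big(e^{-x_1}-e^{-x_1/P_w}\big).
$$

All terms are nonnegative. If $\Delta_P\le2K\Delta$, each non-top token has $P_w\le x_1$ and contributes at least $P_w/5$. Since $\mathbb E_\Pi[\Delta_P;\Delta_P>2K\Delta]\le\Delta/2$, the total is at least $\Delta/10$. Applying (3) with $\psi=\theta\mathbf 1\{x\le x_1\}$ and $\theta=1/(40K)$ gives

$$
D(f)\ge\theta\Delta/10-2K\Delta\theta^2=\Delta/(800K).
$$

(d) A token contributes at most $\min\{\tau,3/(2\tau)\}$. This is at most $3\Delta_P$ for the top token and at most $3P_w$ for any other. ∎

### B. Proof of Proposition 3.1

The process (2) is a mixture of nonnegative mean-one null martingales. Under $H_1$, $S_t/t\to\mu=\mathbb E_f\phi$. Keeping one term at a time gives $\liminf t^{-1}\log M_t\ge G_\phi(f)$. Since (2) is convex in $S_t$, it remains to prove the converse.

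Work in the affine hull of the support of $\phi(X)$. Since $f>0$, the point $\mu$ is interior to the convex hull of this support. The Legendre transform $\Lambda^*$ is finite and continuous there, and $\Lambda^*(\mu)=G_\phi(f)$.

Given $\eta>0$, choose finitely many small open balls near $\mu$ with two properties: $\Lambda^*\le G_\phi(f)+\eta$ on each ball, and every half-space whose boundary passes close enough to $\mu$ contains one of them. Small balls around the vertices of a small simplex centered at $\mu$ will do.

The convex set $\{F_t<F_t(S_t)\}$ misses $S_t$. Hence $F_t\ge F_t(S_t)$ on an open half-space with $S_t$ on its boundary. For large $t$, that half-space contains $tO$ for one of the balls $O$.

Cramér's lower bound states that $\liminf t^{-1}\log\mathbb P_0(S_t/t\in O)\ge-\inf_O\Lambda^*$ for open $O$, with no moment assumption (Dembo and Zeitouni, 1998, Corollary 6.1.6). As $F_t(S_t)$ has null mean at most one, its realized value is at most $\exp\{t(G_\phi(f)+\eta+o(1))\}$. Let $\eta\to0$. ∎

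### C. Proof of Theorem 4.1

(i) We may assume that $\phi$ is not almost everywhere constant on some compact interval $J\subset(0,\infty)$. Constants here may depend on $\phi$. Write $\psi=\lambda\phi+\lambda_0$ and $r=|\lambda|+|\lambda_0|$. We bound the first expectation in (4) on three sets.

On $J$, we have $|f-1|\le C\delta$ and $\int_J|\psi|\asymp r$. By (6) and Jensen's inequality, the contribution is at most $C\delta r-c\min(r^2,r)$.

On $J^c\cap\{f<1\}$, (3) bounds the integrand by $\Phi(f)\le4\delta^2x^2$.

On $J^c\cap\{f\ge1\}$, the integrand is at most $u\psi_+$, where $u(x)=e^{-x(1-\delta)/\delta}$ satisfies $u\le1$ and $\mathbb E_0u=\delta$. Positive $\lambda$ matter only if $\phi_+$ has a finite exponential moment. In that case, splitting at $\phi_+=C\log(1/\delta)$ gives $\mathbb E_0[u\phi_+]\le C\delta\log(1/\delta)$. Negative $\lambda$ are treated in the same way.

Therefore

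$$
G_\phi(f_P)\le C\delta^2+\sup_{r\ge0}\{Cr\delta\log(1/\delta)-c\min(r^2,r)\}=O(\delta^2\log^2(1/\delta)).
$$

Lemma A.1(c) gives $D(f_P)\ge\delta/800$, so $\mathrm{Eff}_1(N)=0$.

(ii) For $\psi(x)=\chi(x/x_1)$, direct integration gives

$$
\mathbb E_0[(f_P-1)\psi]=\Gamma(\tfrac13)x_1^{2/3}\Big(\sum_wP_w^{1/3}-1\Big)-\Gamma(\tfrac14)x_1^{3/4}\Big(\sum_wP_w^{1/4}-1\Big).\tag{7}
$$

Also $\mathbb E_0\Upsilon(\psi)\le x_1\big(\int_0^1|\chi|+\int_1^\infty\chi^2\big)\le2x_1$.

Let $R$ be the sum of $P_w^{1/3}$ over the non-top tokens, so that $R^3\ge\Delta_P$. The first bracket in (7) is at least $(1-2^{-2/3})R\ge R/3$. By Hölder's inequality, the second is at most $N^{1/4}R^{3/4}$. Taking $x_1=\kappa R^3/N^3$ gives

$$
G_\phi(f_P)\ge\frac{R^3}{N^2}\Big(\tfrac13\Gamma(\tfrac13)\kappa^{2/3}-\Gamma(\tfrac14)\kappa^{3/4}-2\kappa\Big).
$$

The bracket is positive for a small absolute $\kappa$. Lemma A.1(c) completes the proof. ∎

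### D. The upper bound in Theorem 4.3

**Lemma D.1.** *Let $\tilde H$ be the polynomial interpolating $H$ at $-q+1,\dots,q$, and let $s\in[0,1]$.*

*(a) If $H$ is $L$-Lipschitz on $[-q+1,q]$, then $|H(s)-\tilde H(s)|\le2qL$.*

*(b) Let $1\le y\le q$. If $H$ is analytic with $|H|\le L$ on the rectangle $[-q+1-y,q+y]+i[-y,y]$, then $|H(s)-\tilde H(s)|\le CLq^2e^{-\pi y+2y^2/q}$.*

*Proof.* Let $\omega(\zeta)=\prod_j(\zeta-j)$, the product being over the nodes. We have

$$
|\omega(s)|\le\Gamma(q+\tfrac12)^2/\pi\le q!\,(q-1)!\le|\omega'(j)|.
$$

The Lagrange weight of node $j$ is thus at most $1/|s-j|$ in absolute value. The weights sum to one, which gives (a).

For (b), index the nodes by $m=0,\dots,2q-1$ in order of distance from a given point. The $m$-th distance from $s$ is at most $(m+1)/2$. The $m$-th distance from a boundary point $\zeta$ is at least $(y^2+m^2/4)^{1/2}$. Hence

$$
\Big|\frac{\omega(\zeta)}{\omega(s)}\Big|^2\ge\frac{y^2}{q^2}\prod_{m=1}^{2q-1}\Big(1+\frac{4y^2}{m^2}\Big)\ge\frac{y^2}{q^2}\,\frac{\sinh(2\pi y)}{2\pi y}\,e^{-4y^2/q}.
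$$

Insert this into Hermite's formula

$$
H(s)-\tilde H(s)=\frac1{2\pi i}\oint\frac{\omega(s)H(\zeta)}{\omega(\zeta)(\zeta-s)}\,d\zeta .
$$

The contour has length at most $12q$, and $|\zeta-s|\ge1$ on it. ∎

**Lemma D.2.** *Let $h(z)=\log f(e^{-z})$. If $\ell$ is large enough, depending only on $\eta$, then $f\,\Upsilon(Ih-h)\le e^{-\ell}d$ pointwise.*

*Proof.* Fix $z$ and $x=e^{-z}$, and abbreviate $f=f(x)$, $d=d(x)$. Set

$$
b=\log_+(d/f),\qquad b'=\max(b,\eta\ell),\qquad B=(1+\eta)b',\qquad\theta=(1-\eta)\pi/B .
$$

Consider complex $\zeta$ with $|\mathrm{Re}\,\zeta-z|\le2q/\rho$ and $|\mathrm{Im}\,\zeta|\le\theta$. Then $u=e^{z-\zeta}$ satisfies $|u-1|\le\kappa$, where $\kappa=O(\ell^{-1/2})$. With $v=\tau x$, we have $f(e^{-\zeta})=\int e^{-vu}\,d\nu$.

*A zero-free rectangle.* The terms with $v>B$ are negligible:

$$
\int_{v>B}2v\,|e^{-vu}|\,d\nu\le2B^3e^{-(1-\kappa)B}d\le e^{-\eta B/2}f.\tag{8}
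$$

In particular, $\int_{v\le B}e^{-v}d\nu\ge f/2$.

For $v\le B$, the modulus of $e^{-vu}$ is within a factor $e^{\kappa B}$ of $e^{-v}$. Moreover, $B|\mathrm{Im}\,u|\le(1-\eta/2)\pi$. After multiplication by $e^{iB\,\mathrm{Im}(u)/2}$, each such term has argument at most $(1-\eta/2)\pi/2$ in absolute value. Together with (8), this gives

$$
\mathrm{Re}\big(e^{iB\,\mathrm{Im}(u)/2}f(e^{-\zeta})\big)\ge c_\eta e^{-\kappa B}f,\qquad|f(e^{-\zeta})|\le2e^{\kappa B}f.
$$

Thus $f(e^{-\zeta})$ avoids $(-\infty,0]$. It follows that $h$ is analytic on the rectangle, with $|h(\zeta)-h(z)|\le B$.

We also have $|e^{-vu}-e^{-v}|\le\kappa ve^{-v/2}$, so $|f(e^{-\zeta})-f|\le d/2$. Combining the two bounds,

$$
|h(\zeta)-h(z)|\le B\min(1,d/f).\tag{9}
$$

Write $r=Ih(z)-h(z)$.

*The case $b\le2\ell$.* Here $y=\rho\theta\asymp\ell$. Apply Lemma D.1(b) to $h-h(z)$, rescaled to the integer grid. By (9),

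$$
|r|\le e^{-\pi y+o(\ell)}\min(1,d/f)\le1.
$$

Since $\min(f,d)=de^{-b}$, we obtain $f\Upsilon(r)\le d\,e^{-b-2\pi y+o(\ell)}$. This suffices, because

$$
b+2\pi y\ge b'+\frac{2\pi^2\rho(1-\eta)}{(1+\eta)b'}-\eta\ell
\ge2\pi\sqrt{\frac{2\rho(1-\eta)}{1+\eta}}-\eta\ell\ge(1+\eta)\ell .
$$

*The case $b>2\ell$.* For real $\zeta$ in the rectangle, (8) gives

$$
|h'(\zeta)|=\frac{\int vu\,e^{-vu}d\nu}{\int e^{-vu}d\nu}\le3B.
$$

By Lemma D.1(a), $|r|\le6qB/\rho\le b/2$. Therefore $f\Upsilon(r)\le fe^{b/2}=de^{-b/2}\le e^{-\ell}d$. ∎

**Proof of the upper bound.** Fix $\eta$ and $\ell$, use the scores of Section 3.3, and let $n=\log N\to\infty$. Constants may depend on $\eta$ and $\ell$, and every $o(\Delta)$ term is uniform in $\Pi$. We show that

$$
D(f)-G_\phi(f)\le6e^{-\ell}\Delta+o(\Delta).\tag{10}
$$

First replace $f$ by $\tilde f=(1-N^{-2})f+N^{-2}$, which corresponds to mixing $\Pi$ with a degenerate NTP distribution. Convexity gives $G_\phi(\tilde f)\le G_\phi(f)$. By convexity and Lemma A.1(a,b),

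$$
D(f)-D(\tilde f)\le N^{-2}\,\mathbb E_0[(f-1)\log f]\le C\Delta/N.
$$

We may therefore assume $N^{-2}\le f\le N$, so that $|Ih|\le Cn$.

Choose an integer $z_0$ with $x_0=e^{-z_0}\in[n\Delta,en\Delta)$. Let $v\in V_0$ agree with $Ih$ on $[z_0,z_0+p)$, and take the bet

$$
\psi=v-g,\qquad g(x)=N^{-1}(x_0/x)^{1-\eta}.
$$

On the $m$-th period $[z_0+mp,z_0+(m+1)p)$, we have $|v|\le Cn\,e^{(1/2+\eta)mp}$. Since $f\le\min(N,2x_0/x)$ for $x\le x_0$,

$$
\int_0^{x_0}fg\,dx\le Cx_0N^{-\eta}=o(\Delta).\tag{11}
$$

We bound the loss $\mathbb E_f\Upsilon(\psi-h)$ in three regions.

*The period $m=0$.* We have $\Upsilon(r-g)\le\Upsilon(r)+g$. By Lemma D.2, Lemma A.1(d) and (11), the contribution is at most $6e^{-\ell}\Delta+o(\Delta)$.

*The periods $m\ge1$.* The choice of $p$ gives $g\ge N^\eta e^{(1/2+\eta)mp}\ge|v|$. Hence $-2g\le\psi\le0$, and

$$
f\Upsilon(\psi-h)=e^\psi-f-f\psi+f\log f\le1+Nn+2fg.
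$$

This region lies in $x\le x_0N^{-2}$, so by (11) it contributes $o(\Delta)$.

*The periods $m\le-1$.* Here $x>x_0$ and $|\psi|\le1$. By (3), the integrand is at most $2(f-1)^2+2\psi^2$. The first term contributes $O(\Delta/n)$ by Lemma A.1(b). The second contributes at most

$$
Cx_0\Big(N^{-2}+n^2\sum_{j\ge1}e^{-2\eta jp}\Big)=o(\Delta).
$$

By (4), this proves (10).

Now take $\ell=\log(5600/\varepsilon)$ with $\varepsilon$ small. For large $N$, the loss is at most $\varepsilon\Delta/800\le K\varepsilon D(f)$ by Lemma A.1(c). In (5), let $N\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. This gives the constant $1/(4\pi^2)$. Finiteness for all $N$ and $\varepsilon$ follows by monotonicity. ∎

### E. The lower bounds

**Hard NTP distributions.** Fix $s\in(1,2)$ and an integer $J\ge2$. Put

$$
\gamma=1-1/s<\tfrac12,\qquad T=s\log J,\qquad Q(v)=\sum_{j=0}^Je^{-j^sv}.
$$

Constants in this section do not depend on $J$. Comparing the sum with an integral gives the first bound below. Counting the indices $j\le v^{-1/s}$ gives the second:

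$$
Q(v)-1\le Cv^{-1/s}e^{-v/2}\quad(v>0),\qquad Q(v)\ge e^{-1}\max(1,v^{-1/s})\quad(v\ge e^{-T}).\tag{12}
$$

Let $F(v)=1+\sum_ie^{-\tau_iv}$ have at most $N$ terms, counted with multiplicity, with all $\tau_i>0$. For small $\delta=e^{-a}$, give token $i$ probability $\delta/(\delta+\tau_i)$ and give the remainder to a top token. The likelihood ratio is

$$
f_a(x)=F(x/\delta)-1+e^{-\tau_0x},\qquad\tau_0=O_F(\delta).
$$

As $a\to\infty$, $f_a(\delta v)\to F(v)$ uniformly for bounded $v$. With the tail bound in Lemma A.1(b), this yields

$$
D(f_a)/\delta\to\mathcal D(F):=\int_0^\infty\Phi(F(v))\,dv.\tag{13}
$$

By (12) and $Q\ge1+e^{-v}$, we have $c\le\mathcal D(Q)\le C$.

Below, $\mathcal I=[a_0,a_0+T]$, and $a_0$ is taken large after all other parameters have been fixed. Bets are regarded as functions of $z$.

**Lemma E.1.** *Suppose $F\ge Q$, $a\in\mathcal I$, and $\mathbb E_{f_a}\Upsilon(\psi-\log f_a)\le\kappa\delta$. For $\beta\in[\gamma,1/2)$ and large $a_0$,*

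$$
\int_{\mathcal I}e^{-\beta(z-a)}\big|\psi(z)-\log F(e^{a-z})\big|\,dz\le C_{s,\beta}(\kappa+\sqrt\kappa).
$$

*Proof.* Put $\xi=z-a\in[-T,T]$ and $r=\psi-\log f_a$. By (12), the density of $z$ under $f_a$ is at least $c\,\delta\,w(\xi)$ on $\mathcal I$, where $w(\xi)=\max(e^{-\xi},e^{-\gamma\xi})$. By (6), $\int_{\mathcal I}w\min(r^2,|r|)\le C\kappa$.

Where $|r|>1$, use $e^{-\beta\xi}\le w(\xi)$. Where $|r|\le1$, use Cauchy–Schwarz and $\int_{\mathbb R}e^{-2\beta\xi}/w(\xi)\,d\xi<\infty$. Finally, $\log f_a-\log F(e^{-\xi})\to0$ uniformly on $[-T,T]$. ∎

**Proof of Theorem 4.2.** The case $N=2$ is trivial for $c\le1$. Otherwise, take $s=3/2$, $J=N-1$ and $F=Q$. We may assume $\eta:=\mathrm{Eff}_k(N)/2>0$. Choose $\phi$ with worst-case efficiency greater than $\eta$.

For each $a\in\mathcal I$, (4) supplies $\psi_a\in V$ with

$$
\mathbb E_0[(f_a-1)\psi_a-\Upsilon(\psi_a)]\ge\eta D(f_a).
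$$

By (12), a choice $A=C\log(1/\eta)$ ensures $\int_{|\log v|>A}\Phi(Q)\,dv\le\eta\mathcal D(Q)/4$. For $a$ at distance at least $A$ from the ends of $\mathcal I$, define

$$
L_a\psi=e^a\,\mathbb E_0\big[(f_a-1)\psi;\ |z-a|\le A\big].
$$

By (3), the integrand $(f_a-1)\psi_a-\Upsilon(\psi_a)$ is at most $\Phi(f_a)$ outside this window. Hence (13) gives $L_a\psi_a\ge c\eta$. By (12), $|L_a\psi|\le C\int_{a-A}^{a+A}|\psi|\,dz$.

The loss of $\psi_a$ is at most $D(f_a)\le C\delta$. Lemma E.1 and (12) therefore give $\int_{\mathcal I}e^{-\beta(z-a)}|\psi_a|\le C$ for both $\beta=1/3$ and $\beta=7/15$. Consequently,

$$
e^{-2(a'-a)/5}\,|L_{a'}\psi_a|\le Ce^{A-|a'-a|/15}.
$$

On a grid of spacing $C'\log(1/\eta)$, the matrix with entries $e^{-2(a'-a)/5}L_{a'}\psi_a$ is strictly diagonally dominant. The corresponding bets are then linearly independent. Since $\dim V\le k+1$, we obtain $T\le Ck\log(1/\eta)$, and hence $\eta\le N^{-c/k}$. ∎

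**Proof of the lower bound in Theorem 4.3.** Suppose $k$ scores have efficiency at least $1-\varepsilon$ for every $P$. Fix $s\in(1,2)$ and $\eta\in(0,1)$, and set

$$
\ell=\log(1/\varepsilon),\quad R=\lceil e^{\ell/2}\rceil,\quad b=\log R,\quad J=\Big\lfloor\frac N{R+1}\Big\rfloor-1,\quad\varrho=\frac{(1-\eta)\ell^2}{8\pi^2}.
$$

*Step 1: approximating translates.* Both $Q$ and $F=(1+Re^{-v})Q$ have at most $N$ terms. By (12) and $\Phi(F)\le(F-1)\log F$, we have $\mathcal D(F)\le CRb$.

For each $a\in\mathcal I$, (4) and (13) supply bets $\psi_a^F,\psi_a^Q\in V$ for these two alternatives. Both satisfy Lemma E.1 with $\kappa=C\ell e^{-\ell/2}$. Subtracting them removes $\log Q$. Thus the function

$$
u_a(z)=e^{-\gamma(z-a)}(\psi^F_a-\psi^Q_a)(z)\,\mathbf 1_{\mathcal I}(z)
$$

approximates a translate of the integrable function

$$
H(\xi)=e^{-\gamma\xi}\log\big(1+R\exp(-e^{-\xi})\big).
$$

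More precisely, there is $A$, independent of $N$, such that

$$
\|u_a-H(\cdot-a)\|_{L^1(\mathbb R)}\le C\sqrt\kappa\tag{14}
$$

whenever $a$ is at distance at least $A$ from the ends of $\mathcal I$. All the $u_a$ lie in one space of dimension at most $k+1$.

*Step 2: the Fourier transform of $H$.* With $\sigma=\gamma+i\omega$, integration by parts gives

$$
\widehat H(\omega)=\int e^{-i\omega\xi}H(\xi)\,d\xi=\frac1\sigma\int_0^\infty\frac{v^\sigma}{1+e^{v-b}}\,dv .
$$

For $\omega>0$, rotate the contour to the ray $v=r(b+2\pi i)$, $r>0$. The only pole crossed is $b+i\pi$.

For $b\ge8$, we have $|1+e^{v-b}|\ge c\max(1,e^{b(r-1)})$ on this ray. Indeed, $\mathrm{Re}\,e^{v-b}\ge0$ when $|r-1|\le1/4$, and otherwise $b|r-1|\ge2$. With $\theta_j=\arctan(j\pi/b)$, it follows that

$$
|\sigma\widehat H(\omega)|\ge2\pi b^\gamma e^{-\omega\theta_1}-Cb^{1+\gamma}e^{-\omega\theta_2}.
$$

For large $b$, we have $\theta_2-\theta_1\ge1/b$. Using conjugate symmetry for negative $\omega$, we obtain

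$$
|\widehat H(\omega)|\ge\frac{e^{-\pi|\omega|/b}}{1+|\omega|}\qquad(|\omega|\ge b^{3/2}).\tag{15}
$$

*Step 3: counting dimensions.* Give $[-\pi\varrho,\pi\varrho]$ its uniform probability measure. The functions $e_a(\omega)=e^{-i\omega a}$ with $a\in\varrho^{-1}\mathbb Z$ are orthonormal. By (14) and (15), the squared distance from $e_a$ to $\mathbf 1\{|\omega|\ge b^{3/2}\}\,\widehat u_a/\widehat H$ is at most

$$
\vartheta_\ell:=\frac{b^{3/2}}{\pi\varrho}+C\kappa\varrho^2e^{2\pi^2\varrho/b}
=O\big(\ell^{-1/2}+\ell^5e^{-\eta\ell/2}\big).
$$

These approximants span a space of dimension at most $k+1$. The projection of each $e_a$ onto that space has squared norm at least $1-\vartheta_\ell$. By Bessel's inequality, these squared norms sum to at most $k+1$. Therefore

$$
k+1\ge(1-\vartheta_\ell)\big(\varrho(T-2A)-1\big).
$$

Since $T\sim s\log N$, we conclude that

$$
\liminf_{N\to\infty}\frac{k^\star(N,\varepsilon)}{\log N}\ge(1-\vartheta_\ell)\,s\,(1-\eta)\frac{\ell^2}{8\pi^2}.
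$$

Let $\varepsilon\to0$, and then $s\uparrow2$ and $\eta\downarrow0$. ∎

### F. Proof of Proposition 4.4

Let $P=(1-\delta,\delta)$ and $g=f_P-1$, so that $|g|\le1$. Use $P$ with probability $\theta$ and a degenerate NTP distribution otherwise. Then $f=1+\theta g$, and $D(f)\sim\theta^2\|g\|_2^2/2$ as $\theta\to0$, with norms taken under the null.

By (4),

$$
\theta^{-2}G_\phi(f)=\sup_{v\in V}\big\{\mathbb E_0[gv]-\theta^{-2}\mathbb E_0\Upsilon(\theta v)\big\}.
$$

For $\theta<1/3$, (6) and Jensen's inequality restrict the supremum to the compact set $\{\|v\|_1\le3\}$. Fatou's lemma then gives

$$
\limsup_{\theta\to0}\frac{G_\phi(f)}{D(f)}\le\frac{\|\mathrm{proj}_{V\cap L^2}\,g\|_2^2}{\|g\|_2^2}.
$$

As $\delta\to0$, we have $\|g\|_1=O(\delta)$ and $\|g\|_2\asymp\sqrt\delta$. Hence $g/\|g\|_2$ tends weakly to zero in $L^2$, and its projection onto any finite-dimensional space vanishes. ∎
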